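# Rank Replaces Horizon in Policy Gradient: A Sensitivity Bound and an Efficient Learning Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for policy gradient (PG) on large state spaces deteriorate polynomially with the effective horizon. We show that the horizon can be replaced by the rank $d$ of the transition kernel. If all action probabilities change by a factor of at most $e^{\epsilon}$, then all state visitations change by a factor of at most $e^{O(d\epsilon)}$. This holds for the discounted, total and average reward, whatever the discount factor, mixing time and number of states, and the order $d$ is optimal. From this bound we derive a model-free PG algorithm for linear MDPs with values in $[0,1]$ and horizon $H$. It runs in polynomial time and finds an $\varepsilon$-optimal policy from $\mathrm{poly}(d,1/\varepsilon,\log H)$ episodes, without a simulator or a coverage assumption. To our knowledge, it is the first computationally efficient algorithm for linear MDPs whose episode count is polylogarithmic in the horizon.

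## 1. Introduction

PG methods improve a policy through small perturbations. Their step size, the reusability of their data and the accuracy they need from a critic all depend on how strongly a perturbation changes the states that the agent visits.

Building on Cao & Chen (1997), Wu et al. (2022) derived PG for the discounted, total and average reward from one perturbation formula. They also explained the success of practical implementations by two effects. One is an approximation error that is small when the effective horizon is short. The other is experience replay, which they viewed as a change of initial distribution that preserves the maximizer.

Two questions remain. The first is whether a short horizon is needed for perturbations to be controlled. The perturbation formula has the same form in every setup, but its usual estimates involve the discount factor, the absorption time or the mixing time. The classical estimate that avoids them (O'Cinneide, 1993) grows with the number of states.

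The second is whether long horizons make learning harder (Jiang & Agarwal, 2018). For tabular problems they do not. For linear MDPs, the basic model with a large state space, Zhang et al. (2024) showed that polylogarithmically many episodes in $H$ suffice, but their algorithm is not computationally efficient. The efficient algorithms known to us need polynomially many episodes in $H$.

We make three contributions.

1. We prove a perturbation bound for all three objectives whose constant is $32(d+2)$, where $d$ is the rank of the transition kernel (Theorem 3.1). The order is optimal.

2. We deduce that the objective is $O(d^2)$-smooth for every policy class with bounded relative derivatives, at every horizon (Corollary 3.3).

3. We give a polynomial-time PG algorithm that learns any linear MDP from $\mathrm{poly}(d,1/\varepsilon,\log H)$ episodes (Theorem 4.2).

The polynomial in the third result has a large degree. The result establishes what is possible in polynomial time, and we do not propose the algorithm for practical use.

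## 2. Problem Setup and Preliminaries

### 2.1. Markov Decision Process and Objectives

The state space $\mathcal S$ and action space $\mathcal A$ are finite but arbitrarily large. For a policy $\pi$ and a function $f(s,a)$, write $\bar f(s)=\sum_a\pi(a|s)f(s,a)$. Unmarked norms are Euclidean or operator norms.

**Total and discounted reward.** The kernel $P(s'|s,a)$ is substochastic, and its missing mass ends the episode. The expected episode length is at most $H\ge2$ from every state under every policy. The start distribution $\rho$ has mass at most one, and its missing mass gives an empty episode. Let $x^\pi(s)$ be the expected number of visits to $s$. The value functions satisfy $Q=R+PV$ and $V=\bar Q$. Discounting is the special case in which $P$ is multiplied by $\gamma$. We call these setups *terminating*.

**Average reward.** Here $P$ is stochastic and every policy induces an irreducible chain. Let $x^\pi$ be its stationary distribution. The value functions satisfy $Q=R-J+PV$ and $V=\bar Q$.

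In all setups we put $x^\pi(s,a)=x^\pi(s)\pi(a|s)$, and the objective is
$$J(\pi)=\langle x^\pi,R\rangle:=\sum_{s,a}x^\pi(s,a)R(s,a).$$
We abbreviate $x^\pi$ and $x^{\pi'}$ to $x$ and $x'$.

**Rank.** Throughout,
$$P(s'|s,a)=\phi(s,a)^\top\mu(s'),\qquad \phi(s,a),\ \mu(s')\in\mathbb R^d .$$
The entries of $\phi$ and $\mu$ may have either sign.

### 2.2. Two Standard Tools

**Performance difference.** For every reward and all three objectives (Wu et al., 2022, Proposition 3.1),
$$J(\pi')-J(\pi)=\sum_s x'(s)\sum_a\big(\pi'(a|s)-\pi(a|s)\big)Q^\pi(s,a).\tag{1}$$

**Spanners.** A finite set of vectors spanning a space of dimension at most $n$ contains a *spanner*: at most $n$ members such that every member is a combination of them with coefficients in $[-1,1]$. One takes a basis of maximal determinant and applies Cramer's rule (Awerbuch & Kleinberg, 2008).

## 3. Perturbation Bound for Low-Rank MDPs

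### 3.1. The Main Inequality

For a distribution $p$ on $\mathbb R$, let $\Gamma(p)=\min_c\mathbb E_{Y\sim p}|Y-c|$. Let $\Gamma^\pi(s)$ be this quantity for the law of $Q^\pi(s,a)$ with $a\sim\pi(\cdot|s)$. It measures how much the choice of action matters at $s$. Set
$$L=32(d+2).$$

**Theorem 3.1** (Rank bounds sensitivity)**.** *For each of the three objectives, every policy $\pi$ and every reward $R$,*
$$\sum_s x^\pi(s)\,\Gamma^\pi(s)\le L\,\langle x^\pi,|R|\rangle .$$

The proof compares $\Gamma(p)$ with the Jensen gap
$$\ell_p(t)=\mathbb E(Y-t)_+-(\mathbb EY-t)_+=\min\{\mathbb E(Y-t)_+,\ \mathbb E(t-Y)_+\}.$$
For a fixed level $t$, these gaps telescope along a trajectory, as in Doob's upcrossing argument. The difficulty is that different transitions have their gaps at different levels. The next lemma shows that a measure of mass $O(d)$ on the levels captures all of them.

**Lemma 3.2.** *Let $\mathcal P$ be a finite family of finitely supported probability measures on $\mathbb R$ whose span has dimension at most $n$. There is a function $\omega\ge0$ with $\int\omega\le8n$ such that*
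$$\Gamma(p)\le4\int\ell_p(t)\,\omega(t)\,dt\qquad\text{for all }p\in\mathcal P .$$

*Proof.* Let $F_p$ be the distribution function of $p$, and let $f_p=\min\{F_p,1-F_p\}$. Since $\mathbb E|Y-c|=\int_{-\infty}^cF_p+\int_c^\infty(1-F_p)$, we have $\Gamma(p)=\int f_p$. We discard the members with $\Gamma(p)=0$.

*Step 1: few approximate medians suffice.* Let $\nu$ be the sum of a spanner of $\mathcal P$. Then $\nu$ has mass at most $n$, and $p\le\nu$ for all $p$. The closed interval
$$I_p=\big[\min\{t:F_p(t)\ge\tfrac13\},\ \min\{t:F_p(t)\ge\tfrac23\}\big]$$
satisfies $\nu(I_p)\ge p(I_p)\ge1/3$.

Scan these intervals by increasing right endpoint, and select that endpoint whenever the interval contains no selected point. The intervals that cause a selection are disjoint, so at most $3n$ points are selected. Every $I_p$ contains a selected point $q_p$.

*Step 2: linearization.* Let $G_p(t)=F_p(t)-\mathbb 1\{t\ge q_p\}$. We have $F_p(t)<2/3$ for $t<q_p$, and $F_p(t)\ge1/3$ for $t\ge q_p$. Hence
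$$f_p\le|G_p|\le2f_p .$$
The functions $G_p/\Gamma(p)$ therefore have $L^1$ norm at most $2$. They lie in the span of the $F_p$ and of at most $3n$ step functions, which has dimension at most $4n$. Let $\omega$ be the sum of the absolute values of a spanner of them. Then $\int\omega\le8n$ and $f_p\le\Gamma(p)\,\omega$.

*Step 3: comparison.* Let $M(t)=\int_{-\infty}^tf_p$. Then
$$\ell_p(t)=\min\Big\{\int_{-\infty}^tF_p,\ \int_t^\infty(1-F_p)\Big\}\ge\min\{M(t),\Gamma(p)-M(t)\}.$$
Substituting $u=M(t)$ gives
$$\Gamma(p)\int\ell_p\,\omega\ \ge\int\ell_pf_p\ \ge\int_0^{\Gamma(p)}\min\{u,\Gamma(p)-u\}\,du=\frac{\Gamma(p)^2}{4}.\qquad\square$$

*Proof of Theorem 3.1.* Consider the chain on state–action pairs with kernel $K((s,a),(s',a'))=P(s'|s,a)\pi(a'|s')$. In a terminating setup, add a node $o$ that receives all missing mass and restarts from $\rho$, and put $x_o=1$ and $Q_o=0$. In every setup $K$ is stochastic, $xK=x$, and the rows of $K$ span a space of dimension at most $d+2$.

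For the average reward, $Q-KQ=R-J$. In a terminating setup, $Q-KQ$ equals $R$ on pairs and $-J$ at $o$. In both cases,
$$\sum_ix_i(Q-KQ)_{i,+}\le\langle x,R_+\rangle+(-J)_+\le\langle x,|R|\rangle .$$

Let $p_i$ be the law of $Q_j$ for $j\sim K(i,\cdot)$. Its mean is $(KQ)_i$. Since $xK=x$, for every $t$ we have
$$\sum_ix_i\ell_{p_i}(t)=\sum_ix_i\big[(Q_i-t)_+-((KQ)_i-t)_+\big]\le\langle x,|R|\rangle .$$
The $p_i$ are images of the rows of $K$ under one linear map. Lemma 3.2 with $n=d+2$ thus gives $\sum_ix_i\Gamma(p_i)\le L\langle x,|R|\rangle$.

Finally, choosing the constant $c$ separately for each next state can only lower the deviation. Hence $\Gamma(p_i)\ge\sum_{s',a'}K(i,(s',a'))\,\Gamma^\pi(s')$. Multiplying by $x_i$ and summing completes the proof. $\square$

### 3.2. Consequences for PG

**Corollary 3.3.** *The following hold for all three objectives.*

*(i) Let $R\ge0$, and let $\pi_\theta$ be twice differentiable with $\|\nabla\pi_\theta(a|s)\|\le G_1\pi_\theta(a|s)$ and $\|\nabla^2\pi_\theta(a|s)\|\le G_2\pi_\theta(a|s)$. Then*
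$$\|\nabla J\|\le LG_1\,J,\qquad\|\nabla^2J\|\le(2L^2G_1^2+LG_2)\,J .$$

*(ii) If two positive policies satisfy $|\log(\pi'/\pi)|\le\epsilon$ everywhere, then*
$$e^{-2L\epsilon}x(s)\le x'(s)\le e^{2L\epsilon}x(s)\qquad\text{for every }s .$$

*Proof.* If $\sum_a\Delta_a=0$ and $|\Delta_a|\le G\pi(a|s)$, then $|\sum_a\Delta_aQ(s,a)|\le G\,\Gamma^\pi(s)$. Differentiating (1) along a unit direction, with $Q$ held fixed, gives
$$\dot J=\sum_sx(s)\sum_a\dot\pi Q,\qquad \ddot J=2\sum_s\dot x(s)\sum_a\dot\pi Q+\sum_sx(s)\sum_a\ddot\pi Q .$$
Theorem 3.1 yields $|\dot J|\le LG_1J$. Taking the indicator of a state as the reward yields $|\dot x(s)|\le LG_1x(s)$. The bound on $\ddot J$ follows from this and Theorem 3.1.

For (ii), integrate the bound on $\dot x$ along $\pi_t\propto\pi^{1-t}(\pi')^t$, for which $G_1=2\epsilon$. $\square$

*Remark 3.4.* Suppose that $R\ge0$ and $J\le1$, as for an average reward in $[0,1]$ or a success probability. Then exact PG with a suitable constant step size reaches $\|\nabla J\|\le\varepsilon$ within $O((d^2G_1^2+dG_2)/\varepsilon^2)$ steps at every horizon. The features need not be known. Part (ii) shows that replayed states have bounded importance weights as long as the log-probabilities have moved by $O(1/d)$.

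## 4. Horizon-Free Learning with PG

We now consider terminating setups with an unknown model. The learner observes episodes that start from $\rho_0$. It can evaluate $\phi$, but it does not know $\mu$ or the reward.

**Assumption 4.1** (Linear MDP with bounded values)**.** We have $\|\phi(s,a)\|\le1$. Observed rewards lie in $[0,1]$ and have conditional mean $R(s,a)=\phi(s,a)^\top\vartheta$. Moreover, $V^\pi(s)\le1$ for all $\pi$ and $s$.

**Theorem 4.2** (Efficient horizon-free learning)**.** *Suppose that Assumption 4.1 holds, $\|\vartheta\|\le d^2$ and $\sum_s\|\mu(s)\|\le d^2$. There is an algorithm that, given $\varepsilon,\delta\in(0,1)$, returns a policy with $J(\pi)\ge J^\star-\varepsilon$ with probability at least $1-\delta$. It uses*
$$\mathrm{poly}\big(d,\ 1/\varepsilon,\ \log H,\ \log(1/\delta)\big)$$
*episodes. Its expected number of arithmetic operations, including square roots, is $\mathrm{poly}(d,|\mathcal A|,H,1/\varepsilon,\log(1/\delta))$.*

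*The same holds for episodes of fixed length $H$ with time-homogeneous $P$ and $R$. In that case we assume that the optimal $H$-step value is at most $1$ at every state, and $J^\star$ is the optimum over time-dependent policies.*

The two norm bounds are implied by the usual normalization of linear MDPs (Jin et al., 2020). The episode count depends on neither $|\mathcal S|$ nor $|\mathcal A|$.

The proof has three parts: optimization from a good start distribution, estimation of the required quantities, and construction of that start distribution.

### 4.1. PG from a Covering Start

**Assumption 4.3** (Covering start)**.** For a known $C\ge1$, we have $\|\vartheta\|\le C$ and $\|\mu(s)\|\le C\rho(s)$ for all $s$.

This assumption alone does not remove the horizon, since $x^{\pi^\star}(s)/x^\pi(s)$ may still be of order $H$. We therefore add a bonus that makes the current policy cover the others.

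Fix the constants
$$\tau=\frac1{128d},\qquad\sigma=\Big(\frac{\tau}{200dL}\Big)^2,\qquad\lambda=\frac{\varepsilon}{5d},\qquad\kappa=\frac{\sigma\lambda}{12dC}.$$
Let $\Pi(v)=vv^\top/\|v\|$ with $\Pi(0)=0$, and let $e_1,\dots,e_d$ be the standard basis. For a policy $\pi$ and an invertible matrix $U$, define
$$T_1(U)=\sum_{s,a}x(s,a)\,\Pi\big(U\phi(s,a)\big)+\kappa\sum_k\Pi(Ue_k),$$
$$T_2(U)=\sum_{s,a,a'}x(s,a)\pi(a'|s)\,\Pi\big(U(\phi(s,a)-\phi(s,a'))\big)+\kappa\sum_k\Pi(Ue_k).$$
These are $\ell_1$ analogues of the feature covariance and of the Fisher matrix. The equation $T_j(U)=I$ describes the $\ell_1$ position of Lewis (1978).

**Algorithm 1.** Start from the uniform policy and repeat the following steps.

1. *Bonus.* Find $U_1,U_2$ with $\|T_j(U_j)-I\|_F\le\sigma$. Put
$$b_1(s,a)=\|U_1\phi(s,a)\|,\qquad \beta_s(a,a')=\|U_2(\phi(s,a)-\phi(s,a'))\|,$$
$$b_2(s,a)=\sum_{a'}\pi(a'|s)\beta_s(a,a'),\qquad b=b_1+2b_2-\bar b_2 .$$
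For $\Delta\in\mathbb R^{\mathcal A}$, put $\|\Delta\|_s=\sum_a(b_1+b_2)(s,a)\,|\Delta_a|$.

2. *Critic.* The action-value function of $\pi$ for the reward $R/\lambda+b$ has the form $Q=b+\phi^\top w$, where $w=\vartheta/\lambda+\sum_s\mu(s)V(s)$. Find $\hat w$ with $\|U_2^{-\top}(\hat w-w)\|\le\sigma$. Put $\hat Q=b+\phi^\top\hat w$.

3. *Direction.* At each state, let $\pi^+(\cdot|s)$ be a distribution $p$ that maximizes
$$\langle p-\pi(\cdot|s),\hat Q(s,\cdot)\rangle-\tau\|p-\pi(\cdot|s)\|_s .$$
Put $g(s)=\langle\pi^+(\cdot|s)-\pi(\cdot|s),\hat Q(s,\cdot)\rangle\ge0$ and $g=\sum_sx(s)g(s)$. Find $\hat g$ with $|\hat g-g|\le\sigma(1+g)$.

4. *Update.* If $\hat g\le1/5$, return $\pi$. Otherwise replace $\pi$ by $\pi+\alpha(\pi^+-\pi)$, where $\alpha=\sigma/\hat g$.

Steps 3 and 4 form a conservative PG step with a weighted total-variation penalty. The maximization in Step 3 is explicit. Take an action that maximizes $\hat Q-\tau(b_1+b_2)$, and move to it the mass of every action whose value of $\hat Q+\tau(b_1+b_2)$ lies below that maximum.

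The policy is stored as the list of past tuples $(U_1,U_2,\hat w,\alpha)$. It can be evaluated at any state in $O(|\mathcal A|^2d^2)$ operations per tuple.

**Proposition 4.4.** *Under Assumptions 4.1 and 4.3, Algorithm 1 stops after $O\big(d^7(1/\varepsilon+\log(dCH))\big)$ iterations and returns an $\varepsilon$-optimal policy for the start $\rho$.*

The proof is in Appendix A. Theorem 3.1 is what allows each update to make progress that is independent of $H$.

### 4.2. Estimation by Perturbation

**Proposition 4.5.** *Under the same assumptions, the quantities in Steps 1–3 can be found with probability at least $1-\delta$ from $\mathrm{poly}(d,C,1/\varepsilon,\log H,\log(1/\delta))$ episodes started from $\rho$.*

The proof is in Appendix B. The critic must resolve differences in action values that can be as small as $1/H$. We perturb the policy at all states at once, in $d$ directions, so that these small differences accumulate in the return. By Corollary 3.3, the response remains nearly linear for perturbations whose size does not shrink with $H$.

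### 4.3. A Covering Start from Replay

To remove Assumption 4.3, we store earlier policies that reached unfamiliar features. Replaying one of them, and continuing the episode from where it arrived, changes the start distribution. By the maximizer invariance emphasized by Wu et al. (2022), this does not change the optimal policy.

Appendix C shows that polynomially many stored policies give a covering start for the relevant part of the MDP. Appendix D treats episodes of fixed length. Together they prove Theorem 4.2.

## 5. Examples

### 5.1. The Dependence on the Rank Is Optimal

**MDP and objective.** Let $N\ge4$ be even. The states are $1,\dots,N-1$, the start is $N/2$, and the two actions move one step up or down. Reaching $0$ or $N$ ends the episode, and reaching $N$ pays $1$. The rank is $d=N-1$. The policy moves up with probability $1/(1+e^{-\theta})$, so $G_1,G_2\le1$.

**Result.** As $\gamma\uparrow1$, the discounted objective and its derivatives converge to those of the gambler's ruin probability $J(\theta)=1/(1+e^{-N\theta/2})$. Thus $J'(0)=N/8$ and $\max|J''|=\Theta(N^2)$. The orders $d$ and $d^2$ in Section 3 cannot be improved.

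### 5.2. A Dominating Measure Is Not Enough

Low rank is often used only through the bound $P(\cdot|s,a)\le\nu$, where $\nu$ has mass at most $d$. That bound does not imply our theorem.

**MDP.** The states are $1,\dots,n$, and the start is $1$. At a state $k<n$, one action leads to $k+1$ with probability $1/n$. All other outcomes end the episode. Every row of $P$ is dominated by the uniform distribution, which has mass $1$.

**Result.** If the advancing action has probability $p$, then $x(n)=(p/n)^{n-1}$. Changing $p$ from $1/2$ to $1/4$ changes $x(n)$ by a factor $2^{n-1}$. Hence Corollary 3.3(ii) fails when the rank is replaced by the mass of a dominating measure.

## 6. Related Works

**Perturbation of Markov chains.** Formula (1) goes back to Cao & Chen (1997) and Kakade & Langford (2002). Wu et al. (2022) and Wang et al. (2025) bounded the effect of discounting through absorption and mixing constants. The closest result to Corollary 3.3(ii) is that of O'Cinneide (1993), which has the number of states in place of the rank. It can be applied to the latent chain when $P$ has a small *nonnegative* factorization. However, the rank can be much smaller than the nonnegative rank (Agarwal et al., 2020b).

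**Theory of PG.** General smoothness bounds grow with the horizon even after the objective is normalized (Agarwal et al., 2021; Yuan et al., 2022). PG with a policy cover learns linear MDPs from a number of episodes polynomial in $H$ (Agarwal et al., 2020a). Our update descends from conservative policy iteration (Kakade & Langford, 2002). Our outer loop follows the known/unknown construction of Kearns & Singh (2002) and its policy-cover version.

**Horizon-free learning.** In the tabular case, Wang et al. (2020) obtained polylogarithmic dependence on $H$. Zhang et al. (2022) removed the dependence in polynomial time, and Zhou et al. (2026) obtained the optimal leading term. Zhou & Gu (2022) gave an efficient algorithm for linear *mixture* MDPs, whose kernel has only $d$ unknown parameters.

For linear MDPs, efficient algorithms such as that of Jin et al. (2020) depend polynomially on $H$. Zhang et al. (2024) obtained horizon-free regret with an inefficient algorithm. Their dependence on accuracy is better than ours, and Appendix D uses their observation that optimal values vary slowly with the number of remaining steps.

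**Lewis weights.** The normalization in Section 4.1 is due to Lewis (1978), and the iteration in Appendix B is that of Cohen & Peng (2015). Barriers of a related kind appear in the interior point method of Lee & Sidford (2014).

## 7. Conclusion

The sensitivity of an MDP to its policy is bounded linearly by the rank of its kernel, under all three objectives. This gives PG a horizon-independent step size and leads to a polynomial-time algorithm for linear MDPs that needs only polylogarithmically many episodes in $H$. We have not obtained $\sqrt K$ regret over $K$ episodes, nor have we removed the remaining logarithms of $H$ from the learning result.

## Outline of the Appendix

Appendices A and B prove Propositions 4.4 and 4.5. Appendices C and D prove the two parts of Theorem 4.2.

## A. Proof of Proposition 4.4 (Iteration Bound)

Under Assumption 4.3, states with $\rho(s)=0$ are never visited, and we delete them. The choice of $\kappa$ gives $\kappa\|\mu(s)\|_1\le\rho(s)$ and $\kappa d\le1$.

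### A.1. The Potential

Write $T_j(U)=\sum_ey_e\Pi(Uv_e)$, where the weights $y_e$ and vectors $v_e$ are read off from the definition and include the pairs $(\kappa,e_k)$. Define
$$N_j(w)=\sum_ey_e|w^\top v_e|,\qquad B_j(\pi)=\inf_U\big\{\operatorname{tr}T_j(U)-\log|\det U|\big\}.$$

**Lemma A.1.** *Let $U$ be invertible and $T=T_j(U)$.*

*(a) $B_j\ge d+\log\det T-\log|\det U|$.*

*(b) If $\|T-I\|_F\le1/2$, then $\operatorname{tr}T\le2d$ and $\|U^{-\top}w\|\le2N_j(w)$ for all $w$.*

*(c) $d+d\log\kappa\le B_j\le d+d\log(3H)$.*

*Proof.* (a) Any invertible $U'$ equals $OZU$ with $O$ orthogonal and $Z\succ0$. Since $\|Zu\|\ge u^\top Zu/\|u\|$,
$$\operatorname{tr}T_j(U')\ge\operatorname{tr}(ZT)\ge d+\log\det Z+\log\det T .$$
Subtract $\log|\det U'|=\log\det Z+\log|\det U|$.

(b) The trace bound is immediate. Put $z=U^{-\top}w$, so that $|w^\top v|\le\|z\|\|Uv\|$. Then
$$\tfrac12\|z\|^2\le z^\top Tz=\sum_{e:v_e\ne0}y_e\frac{(w^\top v_e)^2}{\|Uv_e\|}\le\|z\|N_j(w).$$

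(c) For the lower bound, use (a) with $T_j(I)\succeq\kappa I$. For the upper bound, take $U=I/(3H)$ and use $\sum_ey_e\|v_e\|\le2H+\kappa d\le3H$. $\square$

Consequently, the potential
$$\Psi(\pi)=J(\pi)/\lambda+B_1(\pi)+B_2(\pi)$$
ranges over an interval of length at most $1/\lambda+2d\log(3H/\kappa)$.

### A.2. Basic Inequalities

Fix an iteration. Averaging the triangle inequality for $\beta_s$ gives
$$\beta_s(a,a')\le b_2(s,a)+b_2(s,a'),\qquad \bar b_2(s)\le2b_2(s,a).$$
Together with $\bar b=\bar b_1+\bar b_2$ and Lemma A.1(b), this yields
$$b\ge b_1\ge0,\qquad b_1+b_2\le b+\bar b,\qquad\langle x,b\rangle\le4d.\tag{2}$$

If $\sum_a\Delta_a=0$, we may subtract $\sum_{a'}\pi(a'|s)\phi(s,a')$ from each feature in the sum below. Hence, for every $v$,
$$\Big|\sum_a\Delta_a\phi(s,a)^\top v\Big|\le\|U_2^{-\top}v\|\,\|\Delta\|_s.\tag{3}$$
In particular, $|\langle\Delta,\hat Q(s,\cdot)-Q(s,\cdot)\rangle|\le\sigma\|\Delta\|_s$.

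Finally, suppose that a reward $r\ge0$ has an action-value function of the form $r_0(s)+\phi(s,a)^\top v$. For independent $a,a'\sim\pi(\cdot|s)$, its two values differ by at most $2\Gamma^\pi(s)$ in expectation. Theorem 3.1 and Lemma A.1(b) therefore give
$$\|U_2^{-\top}v\|\le2N_2(v)\le4L\langle x,r\rangle+2\kappa\|v\|_1.\tag{4}$$

### A.3. Stopping Implies Near-Optimality

If $\hat g\le1/5$, then $g\le1/4$, because $\sigma\le1/25$. Let $\pi^\star$ be optimal, let $x^\star$ be its visitation, and put $y=\langle x^\star,b\rangle$.

The balance equation gives $N_1(\mu(s))=x(s)-\rho(s)+\kappa\|\mu(s)\|_1\le x(s)$. By Lemma A.1(b), every pair $i$ satisfies $\phi(i)^\top\mu(s)\le2x(s)b_1(i)$. Therefore
$$x^\star(s)=\rho(s)+\sum_ix^\star(i)\,\phi(i)^\top\mu(s)\le(1+2y)\,x(s).\tag{5}$$

At each state, the definition of $\pi^+$, together with (3), $\sigma\le\tau$ and (2), gives
$$\langle\pi^\star-\pi,Q\rangle\le g(s)+2\tau\|\pi^\star-\pi\|_s\le g(s)+2\tau\Big(\sum_a\pi^\star(a|s)b(s,a)+2\bar b(s)\Big).$$
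Sum against $x^\star$. Using (1) for the reward $R/\lambda+b$, and then (5) and (2), we obtain
$$\frac{J^\star-J}{\lambda}+y-\langle x,b\rangle\le(1+2y)(g+16\tau d)+2\tau y\le\tfrac38(1+2y)+\tfrac{y}{64}\le\tfrac38+y .$$
Hence $J^\star-J\le5d\lambda=\varepsilon$.

### A.4. Every Update Increases the Potential

If $\hat g>1/5$, then $\hat g/2\le g\le2\hat g$. Thus $\alpha\le5\sigma$ and $\sigma/2\le\alpha g\le2\sigma$. In particular, all iterates are positive policies.

Let $\pi'$ be the new policy and $\Delta=\pi'-\pi$. Comparing $\pi^+$ with $p=\pi$ in Step 3 gives $\|\Delta\|_s\le\alpha g(s)/\tau$. Therefore
$$u:=\sum_sx(s)\|\Delta\|_s\le2\sigma/\tau .$$

**Change in visitation.** Let $\zeta=\max_s|x'(s)/x(s)-1|$. Fix $s_0$ and take the reward $r=\mathbb 1\{s=s_0\}/x(s_0)$, with value function $V_r$. Its action-value function is $r+\phi^\top v$, where $v=\sum_s\mu(s)V_r(s)$. Moreover,
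$$\kappa\|v\|_1\le\sum_s\rho(s)V_r(s)=\langle x,r\rangle=1.$$
By (1), (3) and (4),
$$|x'(s_0)/x(s_0)-1|\le(4L+2)\sum_sx'(s)\|\Delta\|_s\le5L(1+\zeta)u .$$
Since $5Lu\le1/3$, it follows that $\zeta\le1/2$ and $\zeta\le8Lu$.

**Change in the matrices.** Let $T_j$ and $T_j'$ be the matrices of $\pi$ and $\pi'$, both evaluated at $U_j$. Since $\sum_a|\Delta_a|\le2\alpha$ at each state,
$$\sum_{a,a'}\beta_s(a,a')|\Delta_a||\Delta_{a'}|\le4\alpha\|\Delta\|_s.\tag{6}$$
We have $\|T_j'-T_j\|_F\le\sum_e|y_e'-y_e|\,\|U_jv_e\|$. The change in $x(s)$ contributes at most $2d\zeta$ to this sum. The change in the action probabilities contributes at most $\frac32(2+4\alpha)u\le5u$. Hence
$$\|T_j'-I\|_F\le\sigma+17dLu\le35dL\sigma/\tau\le1/2.\tag{7}$$

Writing $\pi'^\top\beta_s\pi'=2\pi'^\top\beta_s\pi-\pi^\top\beta_s\pi+\Delta^\top\beta_s\Delta$ also gives the identity
$$\sum_{j=1}^2(\operatorname{tr}T_j'-\operatorname{tr}T_j)=\langle x'-x,b\rangle+\sum_sx'(s)\,\Delta^\top\beta_s\Delta.\tag{8}$$

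**Change in the potential.** Apply Lemma A.1(a) to $\pi'$, and bound $B_j(\pi)$ from above by evaluating its definition at $U_j$. Since $\log(1+t)\ge t-t^2$ for $|t|\le1/2$,
$$B_j(\pi')-B_j(\pi)\ge\operatorname{tr}T_j'-\operatorname{tr}T_j-\|T_j'-I\|_F^2 .$$
Combining this with (1) and (6)–(8) gives
$$\Psi(\pi')-\Psi(\pi)\ge\sum_sx'(s)\big(\langle\Delta,Q(s,\cdot)\rangle-4\alpha\|\Delta\|_s\big)-2(35dL\sigma/\tau)^2 .$$

By (3), the expression in parentheses is at least $\alpha g(s)-(\sigma+4\alpha)\|\Delta\|_s$. This is at least $\alpha g(s)/2$, because $\sigma+4\alpha\le\tau/2$. Since $x'\ge x/2$, the sum is at least $\alpha g/4\ge\sigma/8$. The subtracted term equals $2450\sigma/40000<\sigma/16$.

Each update thus increases $\Psi$ by at least $\sigma/16$. The number of updates is at most
$$\frac{16}{\sigma}\Big(\frac1\lambda+2d\log\frac{3H}{\kappa}\Big)=O\big(d^7(1/\varepsilon+\log(dCH))\big).\qquad\square$$

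## B. Proof of Proposition 4.5 (Estimation)

In this appendix, "polynomial" means polynomial in $d$, $C$ and $1/\varepsilon$.

**Lemma B.1.** *Run any stationary policy from $\rho$. Suppose that each step yields an observation in $[0,M]$ with conditional mean $f(s,a)$, and let $S$ be the episode total. Then $\mathbb ES$ can be estimated within $\xi(1+\mathbb ES)$, with probability $1-\delta$, from $O((M+C)\xi^{-2}\log(2/\delta))$ episodes.*

*Proof.* We have $P(s'|s,a)\le\|\mu(s')\|\le C\rho(s')$. The expected total from any pair onward is therefore at most $M+C\,\mathbb ES$. Expanding $S^2$ and conditioning on the next pair gives
$$\mathbb ES^2\le M\,\mathbb ES+2\,\mathbb ES\,(M+C\,\mathbb ES)\le(3M+2C)(1+\mathbb ES)^2.$$
Apply Chebyshev's inequality and take a median of means. $\square$

Signed observations are split into their positive and negative parts. We take a union bound over all the estimates below.

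**Step 1.** We show that any inverse-polynomial accuracy in $\|T_j(U)-I\|_F$ can be attained. Let $T^t(U)$ be $T_j(U)$ with the visitation weights multiplied by $t\in(0,1]$. Start with $t=\kappa/(2H)$ and $U=I/\kappa$, so that $I\preceq T^t(U)\preceq2I$.

Suppose that the spectrum of $T=T^t(U)$ lies in $[e^{-h},e^h]$ with $h\le2$. Then $\operatorname{tr}T\le8d$ and
$$\|U\|\le\sum_k\|Ue_k\|\le8d/\kappa .$$
Apart from its known $\kappa$ term, each entry of $T$ is an expected episode total of polynomially bounded observations. The expected total of their absolute values is at most $8d$. For any inverse-polynomial $\xi\le1/10$, Lemma B.1 thus provides a symmetric $\hat T$ with $e^{-\xi}T\preceq\hat T\preceq e^\xi T$.

Choose $Z$ with $Z\hat TZ^\top=I$ by Cholesky factorization, and replace $U$ by $ZU$. Each norm $\|Uv\|$ changes by a factor within $e^{\pm(h+\xi)/2}$. The new matrix therefore lies between $e^{-(h+\xi)/2}ZTZ^\top$ and $e^{(h+\xi)/2}ZTZ^\top$. So $h$ is replaced by $h/2+3\xi/2$.

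Now double $t$, capping it at $1$. This adds at most $\log2$ to $h$, which preserves $h\le2$. After $O(\log(H/\kappa))$ rounds we have $t=1$, and $O(\log(1/\xi))$ further rounds give $h\le4\xi$.

**Step 2.** Fix the reward $r=R/\lambda+\bar b\ge0$, and let $J_r$ be its objective. Under $\pi$ it has the same state values as $R/\lambda+b$, so its action-value function is $\bar b+\phi^\top w$. We have
$$J_r(\pi)\le\frac1\lambda+4d\le\frac2\lambda,\qquad\|w\|\le\frac C\lambda+CJ_r(\pi)\le\frac{3C}\lambda,\qquad\kappa\|w\|_1\le\frac\sigma4 .$$
By (4), the vector $z=U_2^{-\top}w$ satisfies $\|z\|\le10L/\lambda$.

For $k=1,\dots,d$, define
$$\psi_k(s,a)=\sum_{a'}\pi(a'|s)\,\frac{[U_2(\phi(s,a)-\phi(s,a'))]_k}{\beta_s(a,a')},$$
with $0/0=0$. Then $|\psi_k|\le1$, and $\bar\psi_k=0$ by antisymmetry. Hence $\pi_t=\pi(1+t\psi_k)$ is a policy for $|t|\le1/2$.

Let $T^\circ$ be $T_2=T_2(U_2)$ without its $\kappa$ term. Differentiating (1) and symmetrizing in $a$ and $a'$ gives
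$$\frac{d}{dt}J_r(\pi_t)\Big|_{t=0}=\tfrac12\,[T^\circ z]_k .$$

Corollary 3.3(i) applies with $G_1=2$ and $G_2=0$. For $0\le t\le1/(2L)$, it gives $J_r(\pi_t)\le2e/\lambda$ and bounds the second derivative by $44L^2/\lambda$. The quotient $(J_r(\pi_t)-J_r(\pi))/t$ thus differs from the derivative by at most $22L^2t/\lambda$.

Take $t$ to be a small inverse polynomial, and estimate both returns by Lemma B.1. The observations are polynomially bounded because $\|U_j\|\le8d/\kappa$. Doubling the $d$ estimated quotients gives $\hat z$ with $\|\hat z-T^\circ z\|\le\sigma/4$.

Also $\|(T_2-T^\circ)z\|\le\kappa\|w\|_1\le\sigma/4$. Running Step 1 to accuracy $\sigma\lambda/(40L)$ gives $\|(T_2-I)z\|\le\sigma/4$. Hence $\|\hat z-z\|\le\sigma$, and $\hat w=U_2^\top\hat z$ has the required accuracy.

**Step 3.** The function $g(s)$ can be computed at each visited state. It is nonnegative and at most $2\max|\hat Q|$, which is polynomial. Lemma B.1 provides $\hat g$. $\square$

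## C. Proof of Theorem 4.2 (Terminating Setups)

Let $0<\iota\le d^{-2}$ be a parameter, to be chosen at the end. Let $m$ be the least positive integer with
$$(1+\varepsilon/4)^m>\big((m+1)/\iota^2\big)^d .$$
Then $m=O((d/\varepsilon)\log(2d/(\varepsilon\iota)))$. Put $\Sigma_1=\iota^2I$, and write $\|v\|_\Sigma=(v^\top\Sigma v)^{1/2}$. We proceed in epochs $j=1,\dots,m$.

**The optimistic MDP.** A pair is *known* in epoch $j$ if $\|\phi(s,a)\|_{\Sigma_j^{-1}}\le1$. Let $\mathcal M_j$ agree with the true MDP on known pairs. Every other pair pays $1$ and ends the episode.

The values of $\mathcal M_j$ are at most $2$. After its rewards are halved, it satisfies Assumption 4.1 in dimension $d+1$. Its features are $(\Sigma_j^{-1/2}\phi,0)$ on known pairs and $(0,1)$ elsewhere. Its other parameters are $(\Sigma_j^{1/2}\mu,0)$ and $\frac12(\Sigma_j^{1/2}\vartheta,1)$.

**The replay start.** Let $\pi_i$ be the policy produced in epoch $i<j$. Run it from $\rho_0$ in the true MDP until it first plays a pair that was unknown in epoch $i$. Let $\nu_i$ be the sub-probability law of the next state. Define
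$$\rho_j(s)=\frac{\rho_0(s)+\sum_{i<j}\nu_i(s)+\iota\|\mu(s)\|}{m+1}.$$
This measure has mass at most one. An episode of $\mathcal M_j$ started from $\rho_0$ or from some $\nu_i$ costs one real episode. For now, suppose that the last component can be sampled as well.

**One epoch.** Run Algorithm 1 on the halved $\mathcal M_j$ from $\rho_j$, with $C=3(m+1)d^2$ and accuracy $\varepsilon/(4(m+1))$. Call the output $\pi_j$.

Let $E$ be the event that $\pi_j$, started from $\rho_0$, plays an unknown pair. On $E$, let $\phi$ be the feature of the first such pair, and let $\hat\phi=\phi/\|\phi\|_{\Sigma_j^{-1}}$. Put
$$p=\Pr(E),\qquad\Lambda=\mathbb E[\mathbb 1_E\,\hat\phi\hat\phi^\top].$$
Form the empirical versions $\hat p$ and $\hat\Lambda$ from one batch of fresh episodes. The vector $\Sigma_j^{-1/2}\hat\phi$ has unit norm. By Hoeffding's inequality, polynomially many episodes therefore ensure, with high probability,
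$$|\hat p-p|\le\varepsilon/4,\qquad\hat\Lambda\preceq\Lambda+\Sigma_j/m .$$
If $\hat p\le\varepsilon/4$, return $\pi_j$. Otherwise set $\Sigma_{j+1}=\Sigma_j+\hat\Lambda$.

**The start is covering.** Since $\|\hat\phi\|\le1$, we have $\Sigma_j\preceq(m+1)I$ for $j\le m+1$. This bounds the norm of the reward vector by $C$.

For $\mu=\mu(s)$, we have $0\le\mu^\top\hat\phi\le\mu^\top\phi$ and $\mu^\top\hat\phi\le\|\mu\|_{\Sigma_j}$. Therefore $\mu^\top\Lambda\mu\le\|\mu\|_{\Sigma_j}\nu_j(s)$, and so
$$\|\mu\|_{\Sigma_{j+1}}\le(1+1/m)\|\mu\|_{\Sigma_j}+\nu_j(s).$$
By induction,
$$\|\mu(s)\|_{\Sigma_j}\le3\Big(\iota\|\mu(s)\|+\sum_{i<j}\nu_i(s)\Big)\le C\rho_j(s).$$
Thus Assumption 4.3 holds in every epoch, and Propositions 4.4 and 4.5 apply.

**The procedure stops.** We have $\operatorname{tr}(\Sigma_j^{-1}\hat\Lambda)=\hat p$. Each epoch that does not return therefore multiplies $\det\Sigma_j$ by at least $1+\varepsilon/4$. By the choice of $m$, this cannot happen $m$ times.

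**The output is near-optimal.** An optimal policy of $\mathcal M_j$ is optimal at every state, and $\rho_0\le(m+1)\rho_j$. Hence $\pi_j$ is $\varepsilon/2$-optimal from $\rho_0$ in the unhalved $\mathcal M_j$.

The optimal value of $\mathcal M_j$ from $\rho_0$ is at least $J^\star$, because the true action values are at most $1$. The true value of $\pi_j$ is at least its value in $\mathcal M_j$ minus $p$. When the procedure returns, $p\le\varepsilon/2$, so $J(\pi_j)\ge J^\star-\varepsilon$.

**Removing the last component.** Cap every loop at its proven bound, and divide a failure probability of $\delta/2$ among all the estimates. The number of episodes is then at most a fixed
$$N=\mathrm{poly}\big(d,1/\varepsilon,\log H,\log(1/\delta),\log(1/\iota)\big).$$
The real learner cannot sample the component $\iota\|\mu\|$, and it uses an empty episode instead. This component has mass at most $\iota d^2$. The real and ideal runs can thus be coupled so that they agree with probability at least $1-N\iota d^2$.

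Since $N$ is polylogarithmic in $1/\iota$, we can ensure $N\iota d^2\le\delta/2$ with $\log(1/\iota)=O(\log(2d\log H/(\varepsilon\delta)))$.

Each real episode has expected length at most $2H$, and each step evaluates stored policies of polynomial size. This gives the claimed running time. $\square$

## D. Proof of Theorem 4.2 (Episodes of Fixed Length)

**Slow variation of values.** Let $V_h$ be the optimal $h$-step value function, which is nondecreasing in $h$. Put
$$D_h=\max_{s,a}\sum_{s'}P(s'|s,a)(V_h-V_{h-1})(s').$$
The Bellman equation gives $V_{h+1}-V_h\le D_h$, so $D_h$ is nonincreasing. A spanner of the rows of $P$ gives a dominating measure of mass at most $d$. Hence, for $H'\le H$,
$$H'D_{H'}\le\sum_{h\le H'}D_h\le d.$$
Let $\xi=\varepsilon/(12d)$ and $H'=\lceil(1-2\xi)H\rceil$. Then
$$V_H-V_{H'}\le d(H-H')/H'\le3d\xi=\varepsilon/4.\tag{9}$$

**A random clock.** Attach to the state a phase $l\in\{1,\dots,n\}$, initially $1$. After each step, the phase advances independently with probability $q=n/((1-\xi)H)$. Leaving phase $n$ ends the episode. If $H\le2n$, use $H$ phases and $q=1$ instead, which represents the problem exactly.

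The result is a terminating linear MDP of dimension at most $2dn$ and expected length at most $H$. With $e_0=0$, its features and transition parameters are
$$e_l\otimes\phi(s,a)\qquad\text{and}\qquad\big((1-q)e_{l'}+qe_{l'-1}\big)\otimes\mu(s').$$
The norm bounds of Theorem 4.2 hold in the new dimension.

Condition on the clock. Every block of $H$ steps earns at most $1$ in expectation, and the expected number of blocks begun is at most $2$. All values are therefore at most $2$. After halving the rewards, Appendix C provides a policy that is $\varepsilon/2$-optimal for this MDP in the original scale.

**Comparison.** By the Chernoff bound, the clock stops before step $H'$ with probability at most $\chi=e^{-\xi^2n/3}$. It runs past step $H$ with probability at most $\chi$ as well.

The first bound and (9) show that the optimal value with the clock is at least $J^\star-\varepsilon/4-\chi$. Here we use that stationary policies on the enlarged state space are optimal among all history-dependent policies.

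The second bound shows that running the learned policy for $H$ real steps, with a simulated clock, loses at most $2\chi$. The total loss is thus at most $3\varepsilon/4+3\chi$.

Each training episode can be simulated within $H$ real steps, except with probability $\chi$. The number of training episodes is polynomial in $n$, while $\chi$ is exponentially small in $n$. Some
$$n=O\big(\xi^{-2}\log(2d\log H/(\varepsilon\delta))\big)$$
therefore makes $\chi\le\varepsilon/12$ and makes the total probability of a simulation failure at most $\delta/2$. Running Appendix C with failure probability $\delta/2$ completes the proof. $\square$
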